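\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ROPT}{RPOPT}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Random projection with linear matrix inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projection preserves the value of an equality-constrained convex program
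up to an error governed by the chaining functional $\gamma_2$ of the constraint
residuals. For inequalities, a recent bound of Dey and Xu also involves
$\gamma_1$. We ask whether this second functional is ever an unavoidable cost of
projecting an inequality, and we show that for linear matrix inequalities it is.
Suppose that the two functionals are at most $w\geq1$ and
$\Gamma\geq w^2+\log(1/\epsilon)$. Then the smallest matrix inequality that can
obliviously replace a sufficiently large one, with normalized error $\epsilon$
in both the primal and the dual bound, has order
$\Theta\bigl(w/\epsilon^2+\sqrt{\Gamma/\epsilon^3}\bigr)$. A centered sum of
Gaussian congruences attains this order, and no single congruence
$M\mapsto GMG^\top$ does in general. Over a simplex in dimension $n$, the order
drops from $\epsilon^{-2}\log n$ to $\epsilon^{-2}\sqrt{\log n}$. The lower
bound applies to every oblivious constraint on linear measurements of the
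residual, convex or not. It rests on a transport inequality in the nuclear norm.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study a convex program with a linear matrix inequality (LMI),
\begin{equation}
\label{prob}
\begin{aligned}
\OPT:=\inf_{\xv}\quad & f(\xv)\\
\text{s.t.}\quad & \A(\xv)\preceq B,\\
& \xv\in S.
\end{aligned}
\end{equation}
Here $f$ and $S$ are convex, $\Sym^m$ is the space of real symmetric matrices of
order $m$, the map $\A$ is linear with values in $\Sym^m$, and $B\in\Sym^m$. We
assume that there are an optimal solution $\xv_\star$ and a multiplier
$\Lambda_\star\succeq0$ with
\begin{equation}
\label{eq:duality}
\OPT=\inf_{\xv\in S}\bigl\{f(\xv)+\iprod{\Lambda_\star}{\A(\xv)-B}\bigr\}.
\end{equation}

A \emph{projection scheme with $D$ measurements} is a random pair $(\Phi,K)$,
drawn independently of the program, where $\Phi:\Sym^m\to\R^D$ is linear and
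$K\subseteq\R^D$. It replaces \eqref{prob} by
\begin{equation}
\label{prob_proj}
\begin{aligned}
\ROPT:=\inf_{\xv}\quad & f(\xv)\\
\text{s.t.}\quad & \Phi(\A(\xv)-B)\in K,\\
& \xv\in S.
\end{aligned}
\end{equation}
The main case is that the new constraint is an LMI of order $k\ll m$, so that
$D=k(k+1)/2$.

The corresponding technique for equations $A\xv=\mathbf b$ was developed by Vu,
Poirion and Liberti~\cite{VPL,LPV}. Dey and Xu~\cite{DX} recently analyzed it by
generic chaining. Up to terms involving the radius of $AS-\mathbf b$, they bound
the error of $k$ Gaussian equations by
$\|\lambda_\star\|_2\,\gamma_2(AS)/\sqrt k$. For $k$ Gaussian combinations of
inequalities $A\xv\leq\mathbf b$, they bound the loss in the dual bound by
\begin{equation}
\label{eq:DX}
\|\lambda_\star\|_1\left[\frac{\gamma_2(AS)}{\sqrt k}+\frac{\gamma_1(AS)}{k}\right].
\end{equation}
Two new quantities appear: the functional $\gamma_1$ and the $\ell_1$-norm of
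the multiplier. Each can be arbitrarily larger than its counterpart for
equations. In \eqref{eq:DX} itself, both can be removed by a different dual
certificate (Remark~\ref{rem:scalar}). One might therefore expect $\gamma_2$ to
be the only complexity measure that random projection needs. This leads to our
question: \emph{is $\gamma_1$ ever an unavoidable cost of projecting an
inequality, and if so, how do the two functionals determine the size of the best
projection?} We answer it for matrix inequalities.

Earlier reductions of the order of an LMI use a congruence $M\mapsto GMG^\top$
with a random $k\times m$ matrix $G$. Bluhm and Stilck Fran\c{c}a~\cite{BF}
obtain errors proportional to the nuclear norms of the data, and Poirion,
Louren\c{c}o and Takeda~\cite{PLT} analyze the same map through a projected dual
solution. For a single matrix of unit Frobenius norm, Needell, Swartworth and
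Woodruff~\cite{NSW} test semidefiniteness to accuracy $\epsilon$ with
$k=\widetilde O(\epsilon^{-2})$. Building on~\cite{LW}, they also show that
$\Omega(\epsilon^{-4})$ linear measurements are necessary. Swartworth and
Woodruff~\cite{SW} reach $k=O(\epsilon^{-2})$ and recover all eigenvalues, after
a shift by the trace. To include all of these maps, we call $(\Phi,K)$ a
\emph{congruence scheme of order $k$} if $\Phi(M)$ is determined by $GMG^\top$
and $\tr M$, for a random $k\times m$ matrix $G$ of any distribution.

In an optimization problem, the projection has to control the whole set of
residuals $T:=\A(S)-B$, because the optimizer chooses its point after $\Phi$ has
been drawn. For $w\geq1$ and $\Gamma\in[1,\infty]$, let
$\mathcal P(m,w,\Gamma)$ be the class of programs \eqref{prob} for which there
is a compact set $V\subseteq\Sym^m$ with
\begin{equation}
\label{eq:class}
T\subseteq\conv V,\qquad \max_{M\in V}\|M\|_F\leq1,\qquad
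\gamma_2(V,\|\cdot\|_F)\leq w,\qquad \gamma_1(V,\|\cdot\|_F)\leq\Gamma.
\end{equation}
A scheme is \emph{$\epsilon$-accurate} if
$\P(|\ROPT-\OPT|\leq\epsilon)\geq3/4$ for every program in the class with
$\tr\Lambda_\star\leq1$. The two unit bounds only fix the scales of the
constraint and of the objective. We write
\[
\Gamma_m:=\min\{\Gamma,\,w\sqrt m\}.
\]

Our projection adds several congruences. Let $G_1,\dots,G_L\in\R^{k\times m}$
have independent $N(0,1/k)$ entries, and put
\begin{equation}
\label{eq:map}
\Phi_{k,L}(M):=\sum_{a=1}^L G_aMG_a^\top-\frac{L}{k}(\tr M)\,I_k .
\end{equation}
We denote by $\ROPT(k,L)$ the value of \eqref{prob_proj} with the constraint
\begin{equation}
\label{eq:constraint}
\Phi_{k,L}(\A(\xv)-B)\preceq33\sqrt{L/k}\;I_k .
\end{equation}
Theorem~\ref{thm:upper} shows that, with high probability,
$\OPT-\epsilon(k,L)\tr\Lambda_\star\leq\ROPT(k,L)\leq\OPT$, where
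\[
\epsilon(k,L)\lesssim\sqrt{\frac Lk}+\frac{w}{\sqrt{Lk}}+\frac{\Gamma_m}{Lk}.
\]
Moreover, every point of $S$ that satisfies \eqref{eq:constraint} violates the
original LMI by at most $\epsilon(k,L)$. For $L=1$ the bound has the shape of
\eqref{eq:DX}, and we prove that this is the optimal rate among congruence
schemes. A larger $L$ does better, and gives accuracy $\epsilon$ with
\begin{equation}
\label{eq:main}
k\asymp\frac{w}{\epsilon^2}+\sqrt{\frac{\Gamma_m}{\epsilon^3}} .
\end{equation}

Our main result is that \eqref{eq:main} cannot be improved. Suppose that
\begin{equation}
\label{eq:range}
0<\epsilon\leq\epsilon_0,\qquad w\geq1,\qquad
\Gamma\geq w^2+\log(1/\epsilon),\qquad m\geq w^2/\epsilon^2,
\end{equation}
where $\epsilon_0$ is a small universal constant. The condition on $\Gamma$ is
mild, because \eqref{eq:class} already forces
$\gamma_2(V,\|\cdot\|_F)\lesssim\sqrt\Gamma$. Then every $\epsilon$-accurate
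scheme has
\[
D\gtrsim\frac{w^2}{\epsilon^4}+\frac{\Gamma_m}{\epsilon^3}.
\]
Since $K$ is arbitrary, this covers LMIs with auxiliary variables, other cones,
and nonconvex constraints. In particular, a bound on $\gamma_2$ alone does not
permit a projection whose size is independent of $m$. Neither does a bound on
$\|\Lambda_\star\|_F$ in place of $\tr\Lambda_\star$
(Theorem~\ref{thm:gamma1}). Thus both new quantities in \eqref{eq:DX} are
necessary for matrix inequalities. Table~\ref{tab} lists two special cases.

\begin{table}[ht]
\centering
\caption{Smallest order $k$ of an $\epsilon$-accurate projected LMI, up to
constant factors. See Theorem~\ref{thm:main} and Remark~\ref{rem:simplex} for
the ranges of the parameters.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Class of programs & Congruence schemes & All schemes\\
\midrule
$\mathcal P(m,w,\Gamma)$ & $w^2/\epsilon^2+\Gamma_m/\epsilon$
 & $w/\epsilon^2+\sqrt{\Gamma_m/\epsilon^3}$\\[1mm]
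$S=\conv\{0,e_1,\dots,e_n\}$ & $\epsilon^{-2}\log n$
 & $\epsilon^{-2}\sqrt{\log n}$\\[1mm]
$\Gamma=\infty$, with $w$ and $\epsilon$ fixed & $m^{1/2}$ & $m^{1/4}$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. The correction by the trace is taken
from~\cite{NSW,SW}, and the way we discard large negative eigenvalues in
Lemma~\ref{lem:one} follows~\cite{SW}. A sum of random congruences is an
unnormalized random quantum channel, and such channels are known to give
square-root savings in dimension for other tasks~\cite{Winter,HMS}. Spiked
Gaussian matrices are the hard instances in~\cite{LW,NSW}. Those proofs show
that the spike is statistically invisible, which ceases to be true beyond
$D\asymp\epsilon^{-4}$. We work past this threshold, where the spike can be
detected, and bound how far the optimizer has to move in order to hide it.

Section~\ref{sec:prelim} collects the probabilistic tools.
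Section~\ref{sec:upper} proves the guarantee for \eqref{eq:constraint}, and
Section~\ref{sec:lower} proves the matching lower bounds.
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminary results and notation}
\label{sec:prelim}

The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_\op$ and
$\|\cdot\|_*$. The letters $c,C$ denote positive universal constants, and
$\lesssim$, $\gtrsim$, $\asymp$ hide such constants. A \emph{standard Gaussian}
$W\in\Sym^m$ is one for which $\iprod WM\sim N(0,\|M\|_F^2)$ for every
$M\in\Sym^m$.

The first tool follows by applying \cite[Lemma~1]{LM} separately to the positive
and the negative coefficients.

\begin{lem}[\cite{LM}]
\label{lem:LM}
Let $Z=\sum_i a_i(\xi_i^2-1)$, where the $\xi_i$ are independent $N(0,1)$
variables, and let $u>0$. If $a_i\geq-\alpha$ for all $i$ and $\alpha\geq0$,
then $\P(Z<-4\|a\|_2\sqrt u-2\alpha u)\leq2e^{-u}$. Also,
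$\P(\chi^2_N\leq2N/3)\leq e^{-N/36}$.
\end{lem}

\subsection{Quadratic processes and generic chaining}

For a metric space $(U,d)$ and $p\in\{1,2\}$, let
\[
\gamma_p(U,d):=\inf\,\sup_{t\in U}\sum_{j\geq0}2^{j/p}d(t,U_j),
\]
with the infimum over subsets $U_j\subseteq U$ such that $|U_0|=1$ and
$|U_j|\leq2^{2^j}$. If $d$ is omitted, it is the Frobenius or Euclidean metric.
The Gaussian width of $U\subseteq\Sym^m$ is
$\omega(U):=\E\sup_{M\in U}\iprod WM$. We use the following standard
facts~\cite{Tal,Ver}.
\begin{itemize}
\item The majorizing measure theorem gives $\omega(U)\asymp\gamma_2(U)$.
\item By Sudakov's inequality, $U$ has a $\delta$-net $U'\subseteq U$ with
$\log|U'|\lesssim\omega(U)^2/\delta^2$.
\item A finite set satisfies
$\gamma_p(U)\lesssim\operatorname{diam}(U)(\log|U|)^{1/p}$.
\item By volumetric covering,
$\gamma_p(\{\pm yy^\top:y\in\R^m,\ \|y\|_2=1\})\lesssim m^{1/p}$.
\end{itemize}

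We also need three known estimates for families of quadratic forms.

\begin{lem}
\label{lem:chaos}
Let $\mathcal H$ be a bounded set of symmetric matrices, let $\xi$ be a standard
Gaussian vector, and put $q(H):=\xi^\top H\xi-\tr H$. All suprema below are over
$H\in\mathcal H$.
\begin{enumerate}
\item[(a)] \textup{\cite{Tal}}
$\E\sup q(H)\lesssim\gamma_2(\mathcal H,\|\cdot\|_F)+\gamma_1(\mathcal H,\|\cdot\|_\op)$.
\item[(b)] \textup{\cite{KMR}}
$\E\sup\|H\xi\|_2\lesssim\gamma_2(\mathcal H,\|\cdot\|_\op)+\sup\|H\|_F$.
\item[(c)] \textup{\cite{Ada}} For $u>0$, with probability at least $1-2e^{-u}$,
\[
\sup q(H)\leq\E\sup q(H)+C\sqrt u\;\E\sup\|H\xi\|_2+Cu\sup\|H\|_\op .
\]
\end{enumerate}
\end{lem}

\subsection{The projected constraint as a random process}

Let $M=\sum_i\mu_iv_iv_i^\top$ be a spectral decomposition with
$\mu_1\geq\dots\geq\mu_m$. The $k\times L$ matrices
$Z_i:=\sqrt k\,[G_1v_i,\dots,G_Lv_i]$ have jointly independent $N(0,1)$ entries,
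and
\begin{equation}
\label{eq:spectral}
k\,\Phi_{k,L}(M)=\sum_{i=1}^m\mu_i\,(Z_iZ_i^\top-LI_k).
\end{equation}
One violated direction of $M$ is thus copied into $L$ directions of $\R^k$. To
use all of them, we measure the violation of $H\in\Sym^k$ by the mean of its $L$
largest eigenvalues,
\[
\kappa(H):=\frac1L\max\bigl\{\iprod\Pi H:\ \Pi\text{ an orthogonal projection of rank }L\bigr\}.
\]
The function $\kappa$ is subadditive, and $\kappa(H)\leq\lambda_{\max}(H)$. For
fixed $\Pi$, the process $M\mapsto\iprod{\Pi}{\Phi_{k,L}(M)}$ is quadratic in
the Gaussian entries, which is how $\gamma_1$ enters.

\begin{rem}
\label{rem:scalar}
For scalar inequalities the relevant process can be made conditionally Gaussian.
In the setting of \eqref{eq:DX}, use the nonnegative multiplier
$2(G\lambda_\star)^+$ in place of the multiplier $2G^+\lambda_\star$
of~\cite{DX}. With $e=\lambda_\star/\|\lambda_\star\|_2$ and independent
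standard Gaussians $z\in\R^k$ and $g\in\R^m$,
\[
2G^\top(G\lambda_\star)^+\overset{d}{=}
\|\lambda_\star\|_2\left(\frac{2\|z^+\|_2^2}{k}\,e+\frac{2\|z^+\|_2}{k}\,(I-ee^\top)g\right).
\]
The first coefficient is an average of $k$ independent sub-exponential variables
of mean one. Hence the proof of \cite[Lemma~3.1]{DX} applies and gives the same
dual bound as for equations. This decomposition is familiar from estimation with
nonlinear observations~\cite{PV}.
\end{rem}

\section{Guarantees of random projection}
\label{sec:upper}

In this section $1\leq L\leq k/4$, and we abbreviate $\Phi:=\Phi_{k,L}$ and
$\eta:=\sqrt{L/k}$.

\subsection{Preservation of primal bounds}

Because of the centering, $\Phi$ does not preserve the semidefinite order. The
right-hand side of \eqref{eq:constraint} is chosen so that a fixed feasible
point still survives.

\begin{lem}
\label{lem:primal}
If $M\preceq0$ and $\|M\|_F\leq1$, then $\Phi(M)\preceq33\eta I_k$ with
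probability at least $1-4e^{-k}$.
\end{lem}

\begin{proof}
Let $J:=\{i:\mu_i<-\eta\}$. Then $\sum_{i\in J}|\mu_i|\leq1/\eta$, so the terms
of \eqref{eq:spectral} with $i\in J$ sum to at most $(L/\eta)I_k=\eta kI_k$.

Let $R$ be the sum of the other terms. For a unit vector $y$, the variable
$y^\top Ry$ has the form in Lemma~\ref{lem:LM}, with $\|a\|_2\leq\sqrt L$ and
$\|a\|_\infty\leq\eta$. Applying the lemma to both signs with $u=4k$ gives
$|y^\top Ry|\leq16\eta k$, except with probability $4e^{-4k}$. A union bound
over a $1/4$-net of the sphere with at most $9^k$ points gives
$\|R\|_\op\leq32\eta k$, except with probability $4e^{-k}$.
\end{proof}

\subsection{Preservation of dual bounds}

We begin with a single residual. The failure probability below is exponentially
small in $Lk$, and this is the gain from adding congruences.

\begin{lem}
\label{lem:one}
If $\|M\|_F\leq1$ and $\lambda_{\max}(M)>0$, then, with probability at least
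$1-3e^{-Lk/48}$,
\[
\kappa(\Phi(M))\geq\tfrac14\lambda_{\max}(M)-8\eta .
\]
\end{lem}

\begin{proof}
Let $J:=\{i:\mu_i<-2\eta\}$, so that $|J|L\leq L/(4\eta^2)=k/4$. Let $P$ project
onto the orthogonal complement of all columns of the $Z_i$ with $i\in J$. Then
$\rank P\geq3k/4$, and $P$ is independent of $Z_1$. Let $\Pi$ project onto the
column space of $PZ_1$, which has dimension $L$ almost surely. By
\eqref{eq:spectral},
\[
Lk\,\kappa(\Phi(M))\geq\sum_{i}\mu_i\bigl(\|\Pi Z_i\|_F^2-L^2\bigr).
\]

For $i\in J$ we have $\Pi Z_i=0$ and $\mu_i<0$, so these terms are nonnegative.

For $i=1$ we have $\Pi Z_1=PZ_1$. Given $P$, its squared norm is a $\chi^2$
variable with at least $3Lk/4$ degrees of freedom. Except with probability
$e^{-Lk/48}$, this term is at least $\mu_1(Lk/2-L^2)\geq\mu_1Lk/4$.

The remaining $Z_i$ are independent of $\Pi$. Given $\Pi$, their contribution
has the form in Lemma~\ref{lem:LM}, with $\|a\|_2\leq L$ and $\alpha=2\eta$.
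Taking $u=Lk$ bounds it below by $-4L\sqrt{Lk}-4\eta Lk=-8\eta Lk$, except with
probability $2e^{-Lk}$.
\end{proof}

The next lemma lets us pass from a net to the whole set of residuals.

\begin{lem}
\label{lem:local}
Let $T$ satisfy \eqref{eq:class}, let $\delta>0$, and put
$T_\delta:=\{M\in T-T:\|M\|_F\leq\delta\}$. With probability at least
$1-2e^{-Lk}$,
\[
\sup_{M\in T_\delta}\kappa(\Phi(M))\lesssim\delta+\frac{w}{\sqrt{Lk}}+\frac{\Gamma_m}{Lk}.
\]
\end{lem}

\begin{proof}
Let $\mathcal Y:=\{Y\in\Sym^k:\rank Y\leq L,\ \|Y\|_\op\leq1\}$. Each
$Y\in\mathcal Y$ is a product $Y_1Y_2^\top$ of two $k\times L$ contractions.
Such contractions have a $1/16$-net of size at most $33^{Lk}$ in operator norm.
Hence $\mathcal Y$ has a $1/4$-net $\mathcal N\subseteq\mathcal Y$ with
$|\mathcal N|\leq33^{2Lk}\leq e^{7Lk}$. If $Y,Y'\in\mathcal Y$ and
$\|Y-Y'\|_\op\leq1/4$, then $4(Y-Y')$ is a sum of two members of $\mathcal Y$.
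Therefore, for every $H\in\Sym^k$,
\begin{equation}
\label{eq:net}
L\kappa(H)\leq\max_{Y\in\mathcal Y}\iprod YH\leq2\max_{Y\in\mathcal N}\iprod YH .
\end{equation}

Fix $Y=\sum_{b=1}^L\nu_by_by_b^\top\in\mathcal N$, with orthonormal $y_b$ and
$|\nu_b|\leq1$. The $L^2$ vectors $\xi_{ab}:=\sqrt k\,G_a^\top y_b$ are
independent standard Gaussians in $\R^m$. Stack them into one vector $\xi$. Then
\[
k\iprod{Y}{\Phi(M)}=\sum_{a,b}\nu_b\bigl(\xi_{ab}^\top M\xi_{ab}-\tr M\bigr)=q(H_M),
\]
where $H_M$ is block diagonal with the $L^2$ blocks $\nu_bM$. The map
$M\mapsto H_M$ is linear, with $\|H_M\|_F\leq L\|M\|_F$ and
$\|H_M\|_\op\leq\|M\|_\op$. We also record that
\begin{equation}
\label{eq:localwidth}
\gamma_2(T_\delta)\lesssim\omega(T_\delta)\leq2\omega(V)\lesssim w .
\end{equation}

We bound $\E\sup_{T_\delta}q(H_M)$ in two ways. By linearity,
$\sup_{T_\delta}q(H_M)\leq\sup_Vq(H_M)+\sup_Vq(-H_M)$. So
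Lemma~\ref{lem:chaos}(a) gives the bound $C(Lw+\Gamma)$.

For the second bound, let $\xi'$ be an independent copy of $\xi$. We have
$q(H)=\E_{\xi'}(\xi-\xi')^\top H(\xi+\xi')$, and the vectors
$(\xi\pm\xi')/\sqrt2$ are independent standard Gaussians. Let $\Xi$ be the
$m\times L^2$ matrix with columns $\xi_{ab}$, so that
$\|H_M\xi\|_2\leq\|\Xi\|_\op\|M\|_F$. Jensen's inequality, followed by the
Sudakov--Fernique inequality conditionally on $\xi$, gives
\[
\E\sup_{T_\delta}q(H_M)\leq2\,\E\sup_{T_\delta}\iprod{\xi'}{H_M\xi}
\leq2\,\omega(T_\delta)\,\E\|\Xi\|_\op\lesssim(L+\sqrt m)\,w .
\]
The two bounds together give $\E\sup_{T_\delta}q(H_M)\lesssim Lw+\Gamma_m$.

By Lemma~\ref{lem:chaos}(b) and \eqref{eq:localwidth}, we have
$\E\sup_{T_\delta}\|H_M\xi\|_2\lesssim w+L\delta$. Now apply
Lemma~\ref{lem:chaos}(c) with $u=8Lk$. Except with probability $2e^{-8Lk}$,
\[
\sup_{T_\delta}q(H_M)\lesssim Lw+\Gamma_m+\sqrt{Lk}\,(w+L\delta)+Lk\delta
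\lesssim\sqrt{Lk}\,w+\Gamma_m+Lk\delta .
\]
A union bound over $\mathcal N$ and \eqref{eq:net} finish the proof.
\end{proof}

\begin{thm}
\label{thm:upper}
Fix a program in $\mathcal P(m,w,\Gamma)$, and let $1\leq L\leq k/4$. For a
suitable universal constant $C$, put
\[
\epsilon(k,L):=C\left[\sqrt{\frac Lk}+\frac{w}{\sqrt{Lk}}+\frac{\Gamma_m}{Lk}\right].
\]
With probability at least $1-9e^{-k/96}$, the point $\xv_\star$ satisfies
\eqref{eq:constraint}, and every $\xv\in S$ that satisfies \eqref{eq:constraint}
has $\A(\xv)\preceq B+\epsilon(k,L)I_m$. On this event,
\[
\OPT-\epsilon(k,L)\tr\Lambda_\star\leq\ROPT(k,L)\leq\OPT .
\]
\end{thm}

\begin{proof}
Lemma~\ref{lem:primal} gives the statement about $\xv_\star$, and hence
$\ROPT(k,L)\leq\OPT$.

Let $\delta:=\eta+C_1w/\sqrt{Lk}+\Gamma_m/(Lk)$. If the constant $C_1$ is large,
Sudakov's inequality provides a $\delta$-net $T'\subseteq T$ with
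$|T'|\leq e^{Lk/96}$. Except with probability $3e^{-Lk/96}+2e^{-Lk}$, the
conclusion of Lemma~\ref{lem:local} holds, and that of Lemma~\ref{lem:one} holds
for every member of $T'$ with a positive eigenvalue.

Suppose that $M\in T$ and $\Phi(M)\preceq33\eta I_k$. Choose $M'\in T'$ with
$\|M-M'\|_F\leq\delta$. Either $\lambda_{\max}(M')\leq0$, or
\[
\tfrac14\lambda_{\max}(M')-8\eta\leq\kappa(\Phi(M'))
\leq\kappa(\Phi(M))+\kappa(\Phi(M'-M))\lesssim\delta .
\]
In both cases $\lambda_{\max}(M)\leq\lambda_{\max}(M')+\delta\leq\epsilon(k,L)$.
Finally, if $M=\A(\xv)-B$, then \eqref{eq:duality} gives
$f(\xv)\geq\OPT-\iprod{\Lambda_\star}{M}\geq\OPT-\epsilon(k,L)\tr\Lambda_\star$.
\end{proof}

\begin{rem}
The proof needs $\Gamma$ only as a bound on the smaller quantity
$\gamma_1(V,\|\cdot\|_\op)$. When $T$ is compact, $V$ may be the closure of its
set of extreme points, even if $f$ is nonlinear. For diagonal data, the theorem
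replaces $A\xv\leq\mathbf b$ by one small LMI that preserves both bounds with
vanishing error.
\end{rem}

\section{Limits of random projection}
\label{sec:lower}

In this section we assume \eqref{eq:range} and put $\theta:=100\epsilon$. We
take $\epsilon_0$ so small that $\theta\leq1/10$ and that
$m\geq\epsilon_0^{-2}$ exceeds any universal constant needed below. As usual,
membership in the random set $K$ is assumed jointly measurable, and probability
spaces are complete.

Define the affine map
\[
\Psi(Z):=\frac{Z-2\sqrt m\,I_m}{10m}.
\]
A standard Gaussian $W\in\Sym^m$ satisfies
\begin{equation}
\label{eq:W}
\|W\|_\op\leq2\sqrt m\quad\text{and}\quad\|W\|_F\leq m
\end{equation}
with probability at least $0.99$. In that case $\Psi(W)\preceq0$ and
$\|\Psi(W)\|_F\leq0.3$, so an accurate scheme must usually accept $\Psi(W)$. We
will build sets of infeasible residuals in which the optimizer can imitate
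$\Psi(W)$.

Let $U\subseteq\Sym^m$ be compact and $\Lambda\succeq0$. Call $(U,\Lambda)$
\emph{separated} if
\[
\max_{M\in U}\|M\|_F\leq\tfrac12,\qquad\gamma_2(U)\leq\tfrac w4,\qquad
\gamma_1(U)\leq\tfrac\Gamma4,\qquad\min_{M\in U}\iprod\Lambda M>\epsilon .
\]
A random set $U$ \emph{fools} a fixed linear map $\Phi$ if it can be coupled
with a standard Gaussian $W'\in\Sym^m$ so that
\[
\P\bigl(\Phi(\Psi(W'))\in\Phi(\conv U)\bigr)\geq0.8 .
\]
In what follows the coupling may depend on $\Phi$, but the law of $U$ may not.

\begin{lem}
\label{lem:reduction}
Let $(U,\Lambda)$ be a random pair that, with probability at least $0.95$, is
separated and has $\tr\Lambda\leq1$. If $U$ fools every realization of $\Phi$,
then the scheme $(\Phi,K)$ is not $\epsilon$-accurate. The same is true if the
trace is replaced by the Frobenius norm, both here and in the definition of
accuracy.
\end{lem}

\begin{proof}
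Suppose that the scheme is accurate. For a fixed realization $(\Phi,K)$, let
\[
\alpha:=\P_{W'}\bigl(\Phi(\Psi(W'))\in K\bigr),\qquad
\beta:=\P_U\bigl(\Phi(\conv U)\cap K\neq\emptyset\bigr).
\]
The coupling shows that $\beta\geq\alpha-0.2$. We now average over the scheme.

If $W'$ satisfies \eqref{eq:W}, the program with $f=0$, $\A=0$ and $B=-\Psi(W')$
lies in the class, with $\Lambda_\star=0$. Its projected value is $+\infty$
unless $\Phi(\Psi(W'))\in K$. Hence $\E\alpha\geq0.99\cdot0.75>0.7$.

For a separated pair, take $V=U\cup\{0\}$. Shifting a sequence $(U_j)$ by one
index and adding $0$ to each set shows that
$\gamma_p(V)\leq\frac12+2\gamma_p(U)$. So the program
\[
\min\bigl\{-\iprod\Lambda M:\ M\preceq0,\ M\in\conv V\bigr\}
\]
lies in the class. Its value is $0$, attained at $M=0$, and $\Lambda$ satisfies
\eqref{eq:duality}. If $\Phi(\conv U)$ meets $K$, its projected value is below
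$-\epsilon$. Hence $\E\beta\leq0.25+0.05=0.3$, which contradicts
$\E\beta\geq\E\alpha-0.2$.
\end{proof}

Whether $U$ fools $\Phi$ depends only on $\ker\Phi$. After decreasing $D$ if
necessary, we may therefore write each realization as
\begin{equation}
\label{eq:ortho}
\Phi(M)=\bigl(\iprod{Q_i}{M}\bigr)_{i=1}^D,\qquad
Q_1,\dots,Q_D\in\Sym^m\text{ orthonormal}.
\end{equation}
Then $\Phi(W)\sim N(0,I_D)$.

\subsection{Necessity of the $\gamma_1$-functional}

The main step is a transport inequality. It says that a spike of nuclear norm
about $\theta m$ can be hidden from any $D$ measurements by a perturbation of
nuclear norm $O(\theta^3D)$, whatever the value of $m$. We use Gaussian
interpolation with repeated integration by parts, a standard method in normal
approximation~\cite{NP}. The resulting third-order term involves a product of
three matrices. Placing the gradient of the test function in the middle of this
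product gives a bound that is linear in $D$.

\begin{lem}
\label{lem:transport}
Let $\Phi$ be as in \eqref{eq:ortho}, and equip $\R^D$ with the norm
$\|y\|_\Phi:=\min\{\|N\|_*:N\in\Sym^m,\ \Phi(N)=y\}$. Let $W\in\Sym^m$ and
$g_1,\dots,g_r\in\R^m$ be independent standard Gaussians, and put
\[
X:=\frac1{\sqrt r}\sum_{a=1}^r(g_ag_a^\top-I_m).
\]
For $0\leq\theta\leq1/2$, these variables can be coupled with a standard
Gaussian $W'\in\Sym^m$ so that
\[
\E\bigl\|\Phi(W')-\Phi\bigl(\theta X+\sqrt{1-2\theta^2}\,W\bigr)\bigr\|_\Phi
\leq\frac{6\,\theta^3D}{\sqrt r}.
\]
\end{lem}

\begin{proof}
Let $z:=\Phi(W)$. For $0\leq t\leq\theta$, put $s_t:=\sqrt{1-2t^2}$ and
$Y_t:=t\Phi(X)+s_tz$. By Kantorovich--Rubinstein duality and the gluing
lemma~\cite{Vil}, it suffices to show that
$|\E\phi(Y_\theta)-\E\phi(Y_0)|\leq6\theta^3D/\sqrt r$ for every function $\phi$
that is $1$-Lipschitz for $\|\cdot\|_\Phi$. After mollification, we may assume
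that $\phi$ has bounded derivatives of every positive order. The dual norm of
$\|\cdot\|_\Phi$ is $y\mapsto\|\sum_jy_jQ_j\|_\op$. Hence
\begin{equation}
\label{eq:H}
H_t:=\sum_j\partial_j\phi(Y_t)\,Q_j\quad\text{satisfies}\quad\|H_t\|_\op\leq1 .
\end{equation}

Let $F(t):=\E\phi(Y_t)$. Differentiating, and integrating by parts in $z$, we
get
\begin{equation}
\label{eq:F1}
F'(t)=\frac1{\sqrt r}\sum_{a,i}\E\bigl[(g_a^\top Q_ig_a-\tr Q_i)\,\partial_i\phi(Y_t)\bigr]
-2t\sum_i\E\,\partial_{ii}\phi(Y_t).
\end{equation}
For any square matrix $A$, symmetric or not, Gaussian integration by parts gives
\begin{equation}
\label{eq:ibp}
\E\bigl[(g^\top Ag-\tr A)\,\psi(g)\bigr]=\E\bigl[g^\top A\nabla\psi(g)\bigr].
\end{equation}
The gradient of the $j$th coordinate of $Y_t$ with respect to $g_a$ is
$2t\,Q_jg_a/\sqrt r$. Apply \eqref{eq:ibp} in \eqref{eq:F1} with $A=Q_i$. Then
apply it again with $A=Q_iQ_j$, whose trace is $\delta_{ij}$. This gives
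\begin{align*}
F'(t)&=\frac{2t}{r}\sum_a\sum_{i,j}
\E\bigl[(g_a^\top Q_iQ_jg_a-\delta_{ij})\,\partial_{ij}\phi(Y_t)\bigr]\\
&=\frac{4t^2}{r^{3/2}}\sum_a\sum_{i,j,l}
\E\bigl[g_a^\top Q_iQ_jQ_lg_a\;\partial_{ijl}\phi(Y_t)\bigr].
\end{align*}

We remove the two outer derivatives by integrating by parts in $z$:
\[
\E_z\,\partial_{ijl}\phi(Y_t)=s_t^{-2}\,\E_z\bigl[(z_iz_l-\delta_{il})\,\partial_j\phi(Y_t)\bigr].
\]
With $Q(z):=\sum_iz_iQ_i$, we obtain
\[
F'(t)=\frac{4t^2}{r^{3/2}s_t^2}\sum_a
\E\Bigl[g_a^\top Q(z)H_tQ(z)g_a-\sum_ig_a^\top Q_iH_tQ_ig_a\Bigr].
\]
By \eqref{eq:H}, each of these $r$ expectations has absolute value at most
\[
\E\|Q(z)g_a\|_2^2+\sum_i\E\|Q_ig_a\|_2^2=2D .
\]
Since $s_t^2\geq1/2$, we conclude that $|F'(t)|\leq16t^2D/\sqrt r$. Integrating
over $[0,\theta]$ proves the lemma.
\end{proof}

\begin{thm}
\label{thm:gamma1}
Assume \eqref{eq:range}, and let a scheme with $D$ measurements be
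$\epsilon$-accurate on $\mathcal P(m,w,\Gamma)$.
\begin{enumerate}
\item[(a)] We have $D\gtrsim\Gamma_m/\epsilon^3$.
\item[(b)] If it is a congruence scheme of order $k$, then
$k\gtrsim\Gamma_m/\epsilon$.
\item[(c)] If its guarantee extends to all programs in the class with
$\|\Lambda_\star\|_F\leq1$, then $D\gtrsim\Gamma_m\sqrt m/\epsilon^2$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix an integer $1\leq r\leq\epsilon^2m$ and a number $s\in[0,1]$. Take $X$ and
$W$ as in Lemma~\ref{lem:transport}. Let $\rho:=c_1\Gamma_m/m$ for a small
constant $c_1\leq1$, so that $\rho\leq c_1w/\sqrt m\leq\epsilon$. Define
\[
Z:=\theta X+sW,\qquad U:=\{\Psi(Z)\pm\rho\,yy^\top:\|y\|_2=1\},\qquad
\Lambda:=\Pi/\sqrt r,
\]
where $\Pi$ projects onto the span of $g_1,\dots,g_r$. Almost surely
$\|\Lambda\|_F=1$ and $\tr\Lambda=\sqrt r$. Also,
\begin{equation}
\label{eq:convU}
\conv U=\{\Psi(Z+N):\|N\|_*\leq10c_1\Gamma_m\}.
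\end{equation}

We check that this pair is separated with probability at least $0.95$. We have
$\gamma_2(U)\lesssim\rho\sqrt m\leq c_1w$ and
$\gamma_1(U)\lesssim\rho m\leq c_1\Gamma$, which suffices when $c_1$ is small.
Since $\E\|X\|_F^2=m(m+1)$ and $\epsilon_0$ is small, with probability at least
$0.95$ we have \eqref{eq:W}, $\theta\|X\|_F\leq m$, and
$\sum_a\|g_a\|_2^2\geq3rm/4$. On this event,
\[
\iprod\Lambda X=\frac1r\sum_a\|g_a\|_2^2-r\geq\frac m2 .
\]
Every $M\in U$ then satisfies $\|M\|_F\leq0.4+\rho\leq1/2$ and
\[
\iprod\Lambda M\geq\frac{\theta m/2-4\sqrt{rm}}{10m}-\rho
\geq5\epsilon-0.4\epsilon-\epsilon>\epsilon .
\]

For (a) and (c), take $s=\sqrt{1-2\theta^2}$. If
$6\theta^3D/\sqrt r\leq2c_1\Gamma_m$, then Lemma~\ref{lem:transport}, Markov's
inequality and \eqref{eq:convU} show that $U$ fools every realization of $\Phi$.
Lemma~\ref{lem:reduction} excludes this when $r=1$, which proves (a). Under the
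hypothesis of (c), it also excludes this when $r=\lfloor\epsilon^2m\rfloor$,
which proves (c).

For (b), take $r=s=1$. Fix a realization of $G$, and let $P$ project onto its
row space, of dimension $d\leq k$. Then $\Phi(M)$ is determined by
\[
\Sigma(M):=\bigl(PMP,\ \iprod{I-P}{M}\bigr).
\]
Let $N:=-\theta PXP$, so that $\E\|N\|_*\leq2\theta k$. We have
$\Sigma(Z+N)=\Sigma(W)+(0,\theta\zeta)$, where $\zeta:=\iprod{I-P}{X}$ is
independent of $W$ and $\E\zeta^2=2(m-d)$. The second component of $\Sigma(W)$
is $N(0,m-d)$ and is independent of the first. Shifting $N(0,\sigma^2)$ by $t$
changes it by at most $|t|/(2\sigma)$ in total variation. So there is a coupling
in which $\Sigma(Z+N)=\Sigma(W')$ with probability at least $1-\theta\geq0.9$.
If $2\theta k\leq c_1\Gamma_m$, Markov's inequality and \eqref{eq:convU} show
that $U$ fools $\Phi$. Lemma~\ref{lem:reduction} now gives (b).
\end{proof}

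\subsection{The cost of the $\gamma_2$-functional}

The second hard instance is a random polytope. It uses a classical estimate of
Gluskin type~\cite{Glu}, whose short proof is in Appendix~\ref{app}.

\begin{lem}
\label{lem:polytope}
Let $n$ exceed a universal constant, and let $d\leq\sqrt n$. With probability at
least $0.9$, the convex hull of $n$ independent standard Gaussian vectors in
$\R^d$ contains the ball of radius $\frac12\sqrt{\log n}$ about the origin.
\end{lem}

\begin{thm}
\label{thm:gamma2}
Assume \eqref{eq:range}. A scheme with $D$ measurements that is
$\epsilon$-accurate on $\mathcal P(m,w,\Gamma)$ has $D\gtrsim w^2/\epsilon^4$.
If it is a congruence scheme of order $k$, then $k\gtrsim w^2/\epsilon^2$.
\end{thm}

\begin{proof}
Put $n:=\lceil e^{2w^2}\epsilon^{-8}\rceil$ and $\ell:=\log n$. By
\eqref{eq:range},
\[
w^2\leq\ell\leq8\Gamma,\qquad4\ell\leq m,\qquad w^2/\epsilon^4\leq\sqrt n .
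\]
Let $\tau:=c_2w/\sqrt\ell$ for a small constant $c_2\leq1/4$. Let $W\in\Sym^m$
and $g,h,h_1,\dots,h_n\in\R^m$ be independent standard Gaussians. Write
$g\odot y:=(gy^\top+yg^\top)/2$, and define
\[
U:=\bigl\{\Psi\bigl(W+g\odot(\theta h+\tau h_i)\bigr):1\leq i\leq n\bigr\},\qquad
v:=\frac{g+h}{\|g+h\|_2},\qquad\Lambda:=vv^\top .
\]

For small $\epsilon_0$, the following hold together with \eqref{eq:W}, with
probability at least $0.95$.
\begin{itemize}
\item All of $g,h,h_1,\dots,h_n$ have norm at most $2\sqrt m$. This fails with
probability at most $(n+2)e^{-m/2}$.
\item $|\iprod{h_i}{v}|\leq2\sqrt\ell$ for all $i$. This fails with probability
at most $2/n$.
\item $\iprod gv\iprod hv\geq m/3$. Indeed, $\iprod gv\iprod hv/m\to1/2$ in
probability as $m\to\infty$.
\end{itemize}
On this event, $U$ has diameter at most $\tau$. Therefore
$\gamma_2(U)\lesssim\tau\sqrt\ell=c_2w$ and
$\gamma_1(U)\lesssim\tau\ell\leq8c_2\Gamma$. Every $M\in U$ has
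$\|M\|_F\leq0.3+0.4(\theta+\tau)\leq1/2$ and
\[
v^\top Mv\geq\frac{\theta m/3-4\sqrt m-4c_2w\sqrt m}{10m}
\geq\tfrac{10}3\epsilon-0.8\epsilon>\epsilon .
\]
So the pair is separated when $c_2$ is small.

Fix $\Phi$ as in \eqref{eq:ortho}. Let $R$ be the $D\times m$ matrix with rows
$(Q_ig)^\top$. Then $Ry=\Phi(g\odot y)$ and $\E\|R\|_F^2=D$. Given $g$, the
vector $z:=\Phi(W)+\theta Rh$ is centered Gaussian with covariance
$I+\theta^2RR^\top$. Hence
\[
z':=(I+\theta^2RR^\top)^{-1/2}z
\]
is standard Gaussian, and we can write $z'=\Phi(W')$ for a standard Gaussian
$W'\in\Sym^m$. The singular value decomposition shows that $z'-z=Ru$ for a
unique $u$ in the row space $\mathcal E$ of $R$. If $\sigma_j$ are the nonzero
singular values of $R$, then
\begin{equation}
\label{eq:u}
\E\bigl[\|u\|_2^2\,\big|\,g\bigr]
=\sum_j\frac{\bigl(\sqrt{1+\theta^2\sigma_j^2}-1\bigr)^2}{\sigma_j^2}
\leq\min\bigl\{\theta^4\|R\|_F^2,\ \theta^2\rank R\bigr\}.
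\end{equation}
We always have $\rank R\leq D$. For a congruence scheme, $Ry$ is determined by
$Gy$ and $\iprod gy$, so $\rank R\leq k+1$.

Suppose that $D\leq cw^2/\epsilon^4$, or that the scheme is a congruence scheme
with $k+1\leq cw^2/\epsilon^2$, where $c$ is small compared with $c_2^2$. In
either case $\dim\mathcal E\leq\sqrt n$. By \eqref{eq:u} and Markov's
inequality, $\|u\|_2\leq c_2w/2=\tau\sqrt\ell/2$ with probability at least
$0.9$. The $h_i$ are independent of $\mathcal E$, so Lemma~\ref{lem:polytope}
applies to their projections onto $\mathcal E$. With probability at least $0.8$,
there is thus $\bar h\in\conv\{h_1,\dots,h_n\}$ with $\tau R\bar h=Ru$. Then
\[
\Phi\bigl(W+g\odot(\theta h+\tau\bar h)\bigr)=z+Ru=\Phi(W').
\]
So $U$ fools every realization of $\Phi$, which contradicts
Lemma~\ref{lem:reduction}.
\end{proof}

\subsection{The optimal order}

\begin{thm}
\label{thm:main}
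Assume \eqref{eq:range}, and consider the $\epsilon$-accurate schemes on
$\mathcal P(m,w,\Gamma)$. The least number of measurements, and the least order
of a projected LMI, are
\[
D\asymp\frac{w^2}{\epsilon^4}+\frac{\Gamma_m}{\epsilon^3}
\qquad\text{and}\qquad
k\asymp\frac{w}{\epsilon^2}+\sqrt{\frac{\Gamma_m}{\epsilon^3}} .
\]
The constraint \eqref{eq:constraint} attains both. The least order of a
congruence scheme is $\asymp w^2/\epsilon^2+\Gamma_m/\epsilon$.
\end{thm}

\begin{proof}
The lower bounds follow from Theorems~\ref{thm:gamma1} and~\ref{thm:gamma2},
because an LMI of order $k$ uses $k(k+1)/2$ measurements. For the upper bounds,
let $\delta:=c\epsilon$ with $c$ small, and take
\[
L:=\bigl\lceil w+\sqrt{\Gamma_m\delta}\,\bigr\rceil,\qquad k:=\lceil L/\delta^2\rceil .
\]
Each of $\sqrt{L/k}$, $w/\sqrt{Lk}$ and $\Gamma_m/(Lk)$ is at most $\delta$, and
$9e^{-k/96}\leq1/4$. By Theorem~\ref{thm:upper}, the scheme is
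$\epsilon$-accurate. For a congruence scheme, take $L=1$ and
$k=\lceil w^2/\delta^2+\Gamma_m/\delta\rceil$ instead.
\end{proof}

\begin{rem}
\label{rem:simplex}
Consider the programs with $S=\conv\{0,e_1,\dots,e_n\}$ whose residuals have
Frobenius norm at most one. They satisfy \eqref{eq:class} with
$w\asymp\sqrt{\log n}$ and $\Gamma\asymp\log n$, which gives the upper bounds in
the second row of Table~\ref{tab}. Conversely, let $n\geq\epsilon^{-16}$ and
$m\geq\epsilon^{-2}\log n$, and run the proof of Theorem~\ref{thm:gamma2} with
$w^2=\frac14\log n$. The set $U$ has at most $n$ points. List them as
$M_1,\dots,M_n$, with repetitions. Both programs in Lemma~\ref{lem:reduction}
can be written over $S$, the second with $\A(\xv)=\sum_ix_iM_i$. So that row is
sharp, already for linear objectives.
\end{rem}

\section{Conclusion}
\label{sec:conclusion}

We have determined, up to universal constants, how far a large linear matrix
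inequality can be compressed by an oblivious projection. The answer depends on
both $\gamma_2$ and $\gamma_1$, whereas $\gamma_2$ suffices for equations. The
rate $\gamma_2/\sqrt k+\gamma_1/k$, which Dey and Xu derived for scalar
inequalities, is the optimal rate for congruences of large matrices. Adding
congruences improves it to $\sqrt{\gamma_2/k}+(\gamma_1/k^2)^{1/3}$, and no
scheme does better.

Three questions are left open. First, our lower bounds assume \eqref{eq:range},
and the optimal order may be smaller when $m<w^2/\epsilon^2$. Second, they
concern constraints of the form \eqref{prob_proj}. We do not know whether they
extend to arbitrary algorithms that read $f$, $S$, $\Phi\circ\A$ and $\Phi(B)$.
Third, our gain is in the size of the projected program, and forming that
program still takes $Lk$ dense random vectors. A sparse or structured version of
\eqref{eq:map} with the same guarantee would be useful.

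\appendix

\section{Remaining proofs}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:polytope}]
Call the vectors $h_1,\dots,h_n$, and put $t:=\frac12\sqrt{\log n}+1$. For large
$n$, a standard normal variable exceeds $t$ with probability at least
$n^{-1/4}$. Take a $1/n$-net of the unit sphere of $\R^d$ with at most $(3n)^d$
points. The probability that some net point $y$ has $\max_i\iprod{h_i}{y}<t$ is
at most $(3n)^{\sqrt n}\exp(-n^{3/4})$. By Markov's inequality,
$\P(\max_i\|h_i\|_2>n)\leq d/n$. Both bounds tend to zero. Outside these two
events, $\max_i\iprod{h_i}{y}\geq t-1$ for every unit vector $y$. The support
function of the convex hull therefore dominates that of the ball.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ada} R.~Adamczak. A note on the Hanson--Wright inequality for random
vectors with dependencies. \emph{Electron. Commun. Probab.} 20, 2015.

\bibitem{BF} A.~Bluhm and D.~Stilck Fran\c{c}a. Dimensionality reduction of SDPs
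through sketching. \emph{Linear Algebra Appl.} 563, 2019. arXiv:1707.09863.

\bibitem{DX} S.~S.~Dey and J.~Xu. Random projection with linear equalities and
inequalities. arXiv:2610.09324, 2026.

\bibitem{Glu} E.~D.~Gluskin. Extremal properties of orthogonal parallelepipeds
and their applications to the geometry of Banach spaces. \emph{Math. USSR-Sb.}
64, 1989.

\bibitem{HMS} A.~W.~Harrow, A.~Montanaro and A.~J.~Short. Limitations on quantum
dimensionality reduction. In \emph{ICALP}, 2011.

\bibitem{KMR} F.~Krahmer, S.~Mendelson and H.~Rauhut. Suprema of chaos processes
and the restricted isometry property. \emph{Comm. Pure Appl. Math.} 67, 2014.

\bibitem{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic
functional by model selection. \emph{Ann. Statist.} 28, 2000.

\bibitem{LW} Y.~Li and D.~P.~Woodruff. Tight bounds for sketching the operator
norm, Schatten norms, and subspace embeddings. In \emph{APPROX/RANDOM}, 2016.

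\bibitem{LPV} L.~Liberti, P.-L.~Poirion and K.~Vu. Random projections for conic
programs. \emph{Linear Algebra Appl.} 626, 2021. arXiv:2101.04182.

\bibitem{NSW} D.~Needell, W.~Swartworth and D.~P.~Woodruff. Testing positive
semidefiniteness using linear measurements. In \emph{FOCS}, 2022.
arXiv:2204.03782.

\bibitem{NP} I.~Nourdin and G.~Peccati. \emph{Normal Approximations with
Malliavin Calculus}. Cambridge University Press, 2012.

\bibitem{PV} Y.~Plan and R.~Vershynin. The generalized Lasso with non-linear
observations. \emph{IEEE Trans. Inform. Theory} 62, 2016.

\bibitem{PLT} P.-L.~Poirion, B.~F.~Louren\c{c}o and A.~Takeda. Random projection
of linear and semidefinite problem with linear inequalities. arXiv:2007.00242,
2020.

\bibitem{SW} W.~Swartworth and D.~P.~Woodruff. Optimal eigenvalue approximation
via sketching. In \emph{STOC}, 2023. arXiv:2304.09281.

\bibitem{Tal} M.~Talagrand. \emph{The Generic Chaining}. Springer, 2005.

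\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.

\bibitem{Vil} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{VPL} K.~Vu, P.-L.~Poirion and L.~Liberti. Random projections for linear
programming. \emph{Math. Oper. Res.} 43, 2018. arXiv:1706.02768.

\bibitem{Winter} A.~Winter. Quantum and classical message identification via
quantum channels. \emph{Quantum Inf. Comput.} 4, 2004.

\end{thebibliography}

\end{document}
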